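\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\biboptions{authoryear,round}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{frontmatter}

\title{When Cheap Verification Fails: A Square-Root Law for Fraud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheap verification need not protect a market from cheap fraud. We study markets in which deceptive sellers choose where and how to fabricate, while receivers buy noisy tests sequentially and cannot commit. Both the price of evidence, $k$, and the cost of placing a fake, $\varphi$, vanish as AI improves. Suppose that entry is free, that evidence against every kind of fake is available at a price of order $k$, and that tests satisfy a tail condition excluding proofs of authenticity. Then, in every equilibrium, the share of genuine sellers who trade is of order $\min\{1,\varphi/k^2\}$. Markets approach the first best if and only if $k/\sqrt{\varphi}\to0$, whereas commitment would require only $k\log(1/\varphi)\to0$. For one independently repeatable test and one forgery method, we drop the tail condition and find the critical exponent. Fraud is then self-limiting on every cost path if and only if every favorable test result is conclusive. A cheap noisy detector can crowd out a perfect audit and cause an otherwise efficient market to collapse.
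\end{abstract}

\end{frontmatter}

\section{Introduction}

Fraud creates the incentive to check for it. \citet{yin2026} use this feedback to show that \emph{trust arbitrage}, the movement of deceptive sellers into trusting markets, is temporary: the inflow sets off verification, and credibility recovers as AI advances. In their benchmark, one check settles any claim and the pool of deceptive sellers is fixed. In practice, a detector score, a reference, or an interview shifts the odds without settling them, and generative AI can supply fakes in almost any quantity. How fast must verification improve, relative to fabrication, for markets to survive?

We show that the answer is a \emph{square-root law}. Deceptive sellers in our model choose among markets and forgery methods. Receivers choose adaptively among tests and decide when to stop. Let $\varphi$ be the cost of placing a fake and $k$ the price of a unit of statistical evidence. We assume that evidence against all methods can be bought at a price of order $k$, and that results strongly favoring authenticity are rare in a precise sense. Any fixed finite menu of independently repeatable tests qualifies if it distinguishes each method from the truth, its Kullback--Leibler divergences are finite, and its costs fall in proportion. Under free entry, genuine trade is of order $\min\{1,\varphi/k^2\}$ in every market and every equilibrium. Markets approach the first best when $k$ falls faster than $\sqrt\varphi$ and collapse when it falls more slowly. We also give the corresponding criterion for heterogeneous sellers whose costs are comparable across methods.

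The square comes from the two ends of an investigation. A receiver starts checking only if the odds of fraud are at most of order $1/k$. She accepts once they have fallen to order $k$. She therefore never demands a likelihood ratio above order $1/k^2$, and a fake passes at least about $k^2$ times as often as a genuine claim. If fakes cost much less than $k^2$, entry stops only when almost all claims are turned away, genuine ones included.

Three further results locate the source of this failure. First, for one independently repeatable test and one forgery method, we find the critical exponent with no restriction on the tails. The recovery in \citet{yin2026} extends to free entry and all cost paths exactly when every favorable result is conclusive. Second, merely having a perfect audit is not enough. We find the cost ratio at which a noisy detector displaces the audit and brings back the square-root law. Third, under the assumptions of the law, committed receivers can approach the first best if and only if $k\log(1/\varphi)\to0$. Markets thus collapse over a wide range of costs at which fraud could be deterred almost for free.

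Our contribution is an exact condition under which verification becomes the bottleneck anticipated by \citet{catalini2026}. The closest model is \citet{quercioli2015}, from which we take the logic that free entry determines verification while the verifier's incentives determine the amount of fraud. They treat the return to verification effort as a primitive; we derive it from sequential testing, which produces the exponent. \citet{gans2024} studies AI that lowers the costs of both sending and checking signals. Cheap fabrication also causes harm through the threat of counterfeiting in \citet{nosal2007}, scarce reviewer time in \citet{achim2026}, and coordination on a certificate's credibility in \citet{bichler2026}. Our collapse needs no capacity limit, occurs in every equilibrium, and leaves accepted claims almost perfectly reliable. \citet{tetenov2016} and \citet{bates2024} show that a committed tester deters bad applicants by holding their pass rate below their cost--reward ratio. We determine when uncommitted testers supply such a standard. As in \citet{lauermann2016}, the limit of vanishing frictions depends on the most favorable signals. The proofs build on sequential analysis, where stopping thresholds of order $k$ and $1/k$ are classical for fixed tests and priors \citep{wald1947,chernoff1959,lorden1977}. We need bounds that are uniform over both, because AI changes the tests and entry can push the prior to the point where receivers give up.

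\section{Model}

The payoffs are those of \citet{yin2026}. A receiver gains $u>0$ from trading with a genuine seller and loses $d>0$ from trading with a low type. A sale is worth $b>0$ to either type. AI capability $a$ affects costs, tests, and the supply of fakes; we usually suppress it in the notation.

There are finitely many markets. In market $j$, a fixed mass $\pi_j\in(0,1)$ of genuine sellers present claims at no cost. Each member of an atomless population of low types either stays out or places one fake, choosing a market $j$ and a method $\theta$ from a finite set. Doing so costs him $\varphi_{j\theta}\in(0,\infty]$, which covers fabrication and targeting. The population has finite mass. Its mass and its distribution of cost vectors may depend on $a$ in any way.

Each claim reaches its own receiver. She may run tests from a finite menu, in any order and as often as she likes, before accepting or rejecting. Testing forever yields no trade. Test $e$ costs $k_e>0$ and returns a result $y$ from a countable set. The result has law $P_e$ for a genuine claim and $Q_{e\theta}$ for a fake made by method $\theta$. These laws may depend on earlier tests and results. In that case the infimum below also ranges over histories, and the assumptions apply after every history.

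Let $h(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$ be the squared Hellinger distance. The \emph{price of evidence} is
\begin{equation}
 k\equiv\inf_{e,\theta}\frac{k_e}{h(P_e,Q_{e\theta})}. \label{eq:k}
\end{equation}
A perfect audit has $h=1$, so $k$ generalizes the verification cost of \citet{yin2026}. Cheaper tests lower $k$ and more realistic fakes raise it. We assume throughout that $k\to0$ as $a\to\infty$.

Each result states which of the following assumptions it uses. The constant $R\geq1$ and the sequence $(\omega_i)$ do not depend on $a$.

\begin{assumption}[Available evidence]\label{as:avail}
Some battery of tests, with total cost at most $Rk$ and a pass--fail rule, is passed with probability at least $2/3$ by a genuine claim and at most $1/3$ by each kind of fake.
\end{assumption}

\begin{assumption}[No proof of authenticity]\label{as:tail}
There is a summable sequence $(\omega_i)_{i\geq1}$ such that, for every test $e$ and every mixture $Q$ of the laws $Q_{e\theta}$,
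\[
 P_e\{y:P_e(y)>2^iQ(y)\}\leq\omega_i\,h(P_e,Q)\qquad\text{for all }i\geq1.
\]
\end{assumption}

\begin{assumption}[Comparable methods]\label{as:comp}
Each low type's costs satisfy $\varphi_{j\theta}\leq R\varphi_{j\theta'}$ for all $j,\theta,\theta'$.
\end{assumption}

Assumption~\ref{as:tail} restricts only evidence in favor of a claim, so a test may expose a fake conclusively. It holds whenever the ratios $P_e/Q_{e\theta}$ are uniformly bounded above. Assumptions~\ref{as:avail} and~\ref{as:tail} both hold for fixed methods and fixed, independently repeatable tests whose costs fall in proportion, provided that each method is distinguished by some test and all divergences $\KL(P_e\|Q_{e\theta})$ are finite. The Appendix verifies these claims.

Consider one market, and let $n$ be its mass of fakes per genuine claim. Given the receivers' procedure, let $q$ be the probability that a genuine claim is accepted and $V_H$ the expected cost of testing it. Let $\alpha$ and $V_L$ be the same quantities averaged over the fakes in the market. Receivers minimize their loss per genuine claim relative to the first-best payoff $u$,
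\begin{equation}
 \Delta=u(1-q)+V_H+n(d\alpha+V_L). \label{eq:loss}
\end{equation}
If $n=0$, they accept at once and $\alpha=1$. Claim credibility is $1/(1+n)$, and transaction integrity is $q/(q+n\alpha)$.

An equilibrium consists of low-type choices and a possibly randomized procedure in each market. Each procedure minimizes \eqref{eq:loss} given the masses of fakes. Each low type maximizes $b\alpha_{j\theta}-\varphi_{j\theta}$, where $\alpha_{j\theta}$ is the pass rate of method $\theta$ in market $j$, against an outside option of zero. An equilibrium exists for every $a$ (see the Appendix). Along a selection of equilibria, one for each $a$, market $j$ is \emph{efficient} if $\Delta_j\to0$ and \emph{collapses} if $q_j\to0$.

Our leading case has incumbents and mobile sellers. In market $j$, a mass $1-\pi_j$ of incumbent low types can fabricate at cost $f(a)>0$. A mass $M(a)$ of mobile low types can enter any market at cost $\varphi(a)=f(a)+c(a)$, where $c(a)>0$ is the targeting cost. These costs do not depend on the method. We say there is \emph{free entry} if, in this population, $\varphi\to0$ and $kM\to\infty$. The last condition ensures that the mobile pool is never exhausted for large $a$.

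We write $A\lesssim B$ if $A\leq CB$ for all large $a$, with $C$ independent of $a$ and of the equilibrium. We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$.

\section{Verification and the standard of proof}

We first take the fakes in a market as given and describe how receivers respond.

\begin{proposition}[Optimal screening]\label{prop:screen}
Under Assumptions~\ref{as:avail} and~\ref{as:tail}, the following hold for large $a$, uniformly over $n>0$, the mix of methods, and optimal procedures. If $n>16u/k$, every claim is rejected untested. In all cases,
\begin{equation}
 \alpha\asymp\frac{qk}{k+n},\qquad 1-q\lesssim kn, \label{eq:pass}
\end{equation}
and
\begin{equation}
 \min\{u,kn/16\}\leq\Delta\lesssim k\log\frac1k+kn\log\Bigl(2+\frac1{kn}\Bigr). \label{eq:welfare}
\end{equation}
Assumption~\ref{as:tail} is needed only for the lower bound on $\alpha$.
\end{proposition}

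By \eqref{eq:welfare}, a market is efficient exactly when $kn\to0$. It can absorb an unbounded number of fakes as long as discarding them stays cheap. Equation~\eqref{eq:pass} says that once $n\geq k$, accepted fakes are a fraction of order $k$ of accepted claims. Receivers could reduce this fraction, but it does not pay them to do so. A much stricter standard of proof therefore arises only from a much larger inflow of fakes.

\section{The square-root law}

Entry closes the model. Let $S_j(z)$ be the mass of low types who can place some fake in market $j$ at a cost of at most $z$. This supply curve varies with $a$, and what matters is its height at costs of order $k^2$.

\begin{proposition}[Square-root law]\label{prop:law}
Let Assumptions~\ref{as:avail}--\ref{as:comp} hold, and take any selection of equilibria.
\begin{enumerate}
\item[(a)] All markets are efficient if and only if
\begin{equation}
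 k\,S_j(zk^2)\to0\qquad\text{for every }j\text{ and every }z>0. \label{eq:criterion}
\end{equation}
\item[(b)] Market $j$ collapses if $k\,S_j(zk^2)\to\infty$ for every $z>0$.
\end{enumerate}
Sufficiency in (a) uses only Assumption~\ref{as:avail}. Part (b) uses only Assumptions~\ref{as:tail} and~\ref{as:comp}.
\end{proposition}

Condition~\eqref{eq:criterion} does not involve prior quality, and it depends on the tests only through $k$. A bounded pool of low types always satisfies it. With free entry, the order of trade and entry can be determined as well.

\begin{corollary}[Free entry]\label{cor:free}
Under Assumptions~\ref{as:avail} and~\ref{as:tail} and free entry, every market in every equilibrium satisfies
\begin{equation}
 q_j\asymp\min\{1,\varphi/k^2\}. \label{eq:trade}
\end{equation}
The market is efficient if and only if $\varphi/k^2\to\infty$, and it collapses if and only if $\varphi/k^2\to0$. If $\varphi/k\to\infty$, mobile entry is eventually zero. If $\varphi/k\to0$, mobile entry into each market is of order $\min\{k/\varphi,1/k\}$ and claim credibility tends to zero. In all cases, transaction integrity is $1-O(k)$.
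\end{corollary}

Table~\ref{tab:regimes} lists the regimes. Trust arbitrage ends when fakes are much dearer than evidence. When $\varphi$ lies well between $k^2$ and $k$, nearly every claim is false, yet nearly every genuine seller trades and screening costs vanish. When $\varphi$ is well below $k^2$, trade disappears. Transaction integrity tends to one throughout, so a low rate of fraud among completed trades is no evidence that a market is working.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Cost of a fake & Mobile entry & Equilibrium & Commitment\\
\hline
$\varphi\gg k$ & none & efficient & efficient\\
$k^2\ll\varphi\ll k$ & order $k/\varphi$ & efficient & efficient\\
$\varphi\ll k^2$, $k\log(1/\varphi)\to0$ & order $1/k$ & collapse & efficient\\
$\liminf k\log(1/\varphi)>0$ & order $1/k$ & collapse & not efficient\\
\hline
\end{tabular}
\caption{\textbf{Limit outcomes under free entry.} Assumptions~\ref{as:avail} and~\ref{as:tail} hold, and $A\ll B$ means $A/B\to0$. Entry refers to equilibrium. The last column is Proposition~\ref{prop:commit}.}
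\label{tab:regimes}
\end{table}

Assumption~\ref{as:comp} cannot be dropped from Proposition~\ref{prop:law}. A forgery that is much dearer but harder to detect can lengthen investigations enough to drive out the cheap one.

\begin{example}[A better forgery restores trade]\label{ex:refined}
There is one test, with cost $\kappa\to0$ and independent repetitions. Genuine claims always pass. A crude fake costs $\kappa^3$ and passes with probability $1/16$. A refined fake costs $\kappa^{7/4}$ and passes with probability $1/2$. All low types are mobile, and their mass $M$ satisfies $\kappa M\to\infty$. If only crude fakes exist, every market collapses. If both kinds exist, every market is efficient. Both statements hold for every selection of equilibria.
\end{example}

\section{Proof and commitment}

We now allow tests that can prove authenticity. Suppose there is one forgery method and one test, with fixed laws $P\neq Q$, independent repetitions, and a vanishing cost. Define
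\begin{equation}
 \Lambda(\beta)=\sum_{y:\,P(y)Q(y)>0}P(y)^\beta Q(y)^{1-\beta},\qquad
 \gamma=\sup\{\beta\geq1:\Lambda(\beta)\leq1\}. \label{eq:gamma}
\end{equation}
This is the Cram\'er--Lundberg exponent of the evidence generated by a fake. If a fake can produce every result that a genuine claim can, then $\Lambda(1/2)<\Lambda(1)=1$, and convexity gives $\gamma=1$. At the other extreme, $\gamma=\infty$ if and only if $P(y)\leq Q(y)$ whenever $Q(y)>0$. In words, every result that favors the claim proves it.

\begin{proposition}[Critical exponent]\label{prop:exponent}
Consider one method, one such test, free entry, and any selection of equilibria.
\begin{enumerate}
\item[(a)] Let $\gamma<\infty$. Every market is efficient if $\varphi/k^{2\gamma}\to\infty$. Every market collapses if $\varphi/k^{2\beta}\to0$ for some $\beta>\gamma$. If the test has finitely many results, one may take $\beta=\gamma$.
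\item[(b)] Let $\gamma=\infty$. On every cost path, $n_j\lesssim k$, every market is efficient, and mobile entry is eventually zero.
\end{enumerate}
\end{proposition}

Perfect verification falls under (b), as does a test that sometimes authenticates a genuine claim and otherwise finds nothing. A test that sometimes exposes a fake and otherwise finds nothing has $\gamma=1$. What exposes a market to collapse is inconclusive good news, because enough of it persuades the receiver to stop.

The same force can lead receivers to abandon a perfect audit. Keep one method, and suppose the menu contains two tests. One is a perfect audit with cost $K\to0$. The other is a detector with cost $\kappa\to0$, independent repetitions, and fixed laws $P\neq Q$ with the same finite support. Let $I=\min\{\KL(P\|Q),\KL(Q\|P)\}$.

\begin{proposition}[Crowding out]\label{prop:audit}
With this menu, suppose that $K/[\kappa\log(1/\kappa)]\to\lambda\in[0,\infty]$, and take any selection of equilibria.
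\begin{enumerate}
\item[(a)] If $\lambda<1/I$, every market is efficient, whatever the population of low types.
\item[(b)] If $\lambda>1/I$, the audit is never used for large $a$. Under free entry, the conclusions of Corollary~\ref{cor:free} hold with $k\asymp\kappa$.
\end{enumerate}
\end{proposition}

For instance, let $\varphi=K^5$ and $M=K^{-3}$. With the audit alone, every market is efficient. Adding a detector that costs $\kappa=K^2$ makes every market collapse, although the audit is still available and its cost still vanishes. Each receiver saves money by switching to the detector and ignores the entry that switching invites.

The last result measures the cost of ignoring entry. Suppose that each market can commit to a procedure before low types choose.

\begin{proposition}[Commitment]\label{prop:commit}
Under Assumptions~\ref{as:avail} and~\ref{as:tail} and free entry, committed procedures can make all markets efficient if and only if $k\log(1/\varphi)\to0$.
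\end{proposition}

Holding fakes to a pass rate of $\varphi/b$ requires testing costs of only order $k\log(1/\varphi)$. An uncommitted receiver applies that standard only when she faces about $k/\varphi$ fakes per genuine claim, and discarding them costs at least of order $k^2/\varphi$.

A fee per claim, in the spirit of \citet{dwork1993}, can replace commitment. Under Assumption~\ref{as:avail}, any vanishing fee $F$ with $F/k^2\to\infty$ secures \eqref{eq:criterion} for every population of low types. Genuine sellers then earn $bq_j\to b$ and are willing to pay it. The fee can be far below the price of evidence: $F=k^{3/2}$ suffices.

\section{Conclusion}

Whether fraud limits itself depends on the kind of evidence receivers use and on how quickly its price falls. With free entry and tests that cannot prove authenticity, markets approach the first best exactly when that price falls faster than the square root of the cost of a fake. Conclusive authentication removes the constraint if receivers choose to use it, and a committed standard or a small fee relaxes it. These results hold the terms of trade and the supply of genuine sellers fixed. When forgery methods differ in cost by unbounded factors, \eqref{eq:criterion} remains sufficient for efficiency but is not necessary, and we do not have a full characterization.

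\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs}

Fix a market and a procedure. Let $\PP(g)$ and $\QQ(g)$ be the probabilities of a finite history $g$ for a genuine claim and for a randomly drawn fake. After $t$ tests, the odds of fraud are $X_t=n\QQ(g_t)/\PP(g_t)$. If test $e$ is run at step $t$, let $Q_t$ be the posterior mixture of the laws $Q_{e\theta}$, and put $h_t=h(P_e,Q_t)$. Put $h_t=0$ after the receiver stops. Result $y$ multiplies the odds by $Q_t(y)/P_e(y)$, and convexity of $h$ gives $h_t\leq k_e/k$.

The same notation applies to the continuation after any history, with the current odds $X$ in place of $n$. An optimal procedure remains optimal after every history reached with positive probability. Outside the existence proof, $a$ is taken large; in particular, $k\leq\min\{u,d\}$.

\paragraph{Proof of Proposition~\ref{prop:screen}}
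\emph{Step 1: the cost of discrimination.} If $A$ is acceptance or rejection, every procedure satisfies
\begin{equation}
 \QQ(A)\leq4\PP(A)+16V_H/k,\qquad \PP(A)\leq4\QQ(A)+16V_L/k. \label{eq:hell}
\end{equation}
This is a variant of the Hellinger chain-rule bounds used by \citet{foster2021}; we prove it directly. Let $Z_t=\sqrt{\QQ(g_t)/\PP(g_t)}$. Stop the history at the first time $\sigma$ at which the receiver decides, $Z_t>2$, or $N$ tests have been run. Under $\PP$, the conditional expected decrease in $Z$ at step $t$ is $h_tZ_{t-1}$. The squared Hellinger distance between the two laws of the stopped history is therefore
\[
 1-\EE_\PP Z_\sigma=\EE_\PP\sum_{t\leq\sigma}h_tZ_{t-1}\leq2V_H/k.
\]
This distance also equals $\frac12\sum_g(\sqrt{\PP(g)}-\sqrt{\QQ(g)})^2$. A stopped history with $Z_\sigma>2$ contributes at least $\QQ(g)/8$ to it, so $\QQ(Z_\sigma>2)\leq16V_H/k$. All other stopped histories have $\QQ(g)\leq4\PP(g)$. This proves the first inequality for decisions made before $N$ tests. Let $N\to\infty$. The second inequality is symmetric.

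\emph{Step 2: outer thresholds.} At odds $X\in(0,\infty)$, a continuation with finite loss stops almost surely under both laws. Applying the first inequality in \eqref{eq:hell} to rejection gives
\[
 \Delta-dX\geq(u-4dX)(1-q)+(1-16dX/k)V_H.
\]
Immediate acceptance loses $dX$, so it is uniquely optimal when $X<x_1\equiv k/(16d)$. Applying the second inequality to acceptance gives $d\alpha+V_L\geq kq/16$. Hence every procedure satisfies
\begin{equation}
 \Delta\geq u(1-q)+V_H+qkX/16. \label{eq:lower}
\end{equation}
Immediate rejection loses $u$, so it is uniquely optimal when $X>x_4\equiv16u/k$. The cases $X=0$ and $X=\infty$ are immediate. Inequality~\eqref{eq:lower} also gives the lower bound in \eqref{eq:welfare}. Since fakes are costly, every equilibrium has $n\leq x_4$. Steps 1 and 2 use none of Assumptions~\ref{as:avail}--\ref{as:comp}.

\emph{Step 3: inner thresholds.} For positive integers $r$ and $s$, let $\Gamma(r,s)$ repeat the battery of Assumption~\ref{as:avail}. Let $W$ count passes minus failures. The procedure accepts when $W=r$ and rejects when $W=-s$. For a genuine claim, $2^{-W}$ is a supermartingale and $W$ has drift at least $1/3$. Rejection thus has probability at most $2^{-s}$, and the expected number of batteries is at most $3r$. Symmetrically, each kind of fake passes with probability at most $2^{-r}$ and uses at most $3s$ batteries on average. The loss from $\Gamma(r,s)$ is at most
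\begin{equation}
 u2^{-s}+3Rkr+X(d2^{-r}+3Rks). \label{eq:upper}
\end{equation}

Let $\ell=\lceil\log_2(1/k)\rceil$. For $(r,s)=(1,\ell)$, this bound is at most $(u+3R)k+3dX/4$. For $(r,s)=(\ell,1)$, it is at most $3u/4+(d+3R)kX$. An optimal procedure therefore accepts only if $X\leq x_2$ and rejects only if $X\geq x_3$, where
\[
 x_2\equiv\frac{4(u+3R)k}{d},\qquad x_3\equiv\frac{u}{4(d+3R)k}.
\]
Taking $r=\ell$ and $s=\lceil\log_2(2+1/(kn))\rceil$ gives the upper bound in \eqref{eq:welfare}.

Let $T$ be the number of tests run. Summing over accepting histories and over rejecting histories gives
\begin{equation}
 n\alpha=\EE_\PP[X_T;\text{accept}]\leq x_2q,\qquad 1-q\leq n/x_3. \label{eq:bayes}
\end{equation}
If $n<x_1$, then $\alpha=q=1$ and \eqref{eq:pass} holds. If $n\geq x_1$, then $k+n\asymp n$, and it remains to show that $kq\lesssim n\alpha$.

\emph{Step 4: the final odds are rarely far below $x_1$.} Let $n\geq x_1$. For $i\geq0$, call $[2^ix_1,2^{i+1}x_1)$ band $i$, and define
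\[
 D_i=\EE_\PP\sum_t h_t\,\mathbf 1\{X_{t-1}\text{ is in band }i\}.
\]
Under $\PP$, $\sqrt{X_t}$ is a nonnegative supermartingale with conditional expected decrease $h_t\sqrt{X_{t-1}}$. After the first visit to band $i$, these decreases sum in expectation to at most $\sqrt{2^{i+1}x_1}$. Hence
\begin{equation}
 D_i\leq\sqrt2\,\PP(\text{band }i\text{ is visited}). \label{eq:visit}
\end{equation}
By Step 2, tests are run only at odds of at least $x_1$. For any integer $r\geq1$, the event $X_T<2^{-r}x_1$ thus requires a test run in some band $i$ whose result has $P_e(y)>2^{i+r}Q_t(y)$. By Assumption~\ref{as:tail}, this has $\PP$-probability at most $\sum_i\omega_{i+r}D_i$. The identity in \eqref{eq:bayes} gives
\begin{equation}
 n\alpha\geq2^{-r}x_1\Bigl(q-\sum_{i\geq0}\omega_{i+r}D_i\Bigr). \label{eq:over}
\end{equation}
Neither \eqref{eq:visit} nor \eqref{eq:over} uses Assumption~\ref{as:avail}.

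We now show that $D_i\lesssim q$, uniformly in $i$. Suppose first that $2^{i+1}x_1\leq x_3/2$. The last inequality in \eqref{eq:bayes}, applied to the continuation, shows that a genuine claim in band $i$ is eventually accepted with probability at least $1/2$. The band is therefore visited with probability at most $2q$, and $D_i\leq2\sqrt2\,q$. Otherwise, all odds in the band exceed $x_3/4$, and
\[
 D_i\leq\frac4{x_3}\EE_\PP\sum_tX_{t-1}h_t\leq\frac{4nV_L}{kx_3}\leq\frac{4uq}{kx_3}=16(d+3R)q.
\]
Here $nV_L\leq uq$ because an optimal procedure has $\Delta\leq u$. Since $(\omega_i)$ is summable, some fixed $r$ makes the sum in \eqref{eq:over} at most $q/2$. Then $n\alpha\geq2^{-r-1}x_1q$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:law}}
Suppose \eqref{eq:criterion} holds but $kn_j\geq\varepsilon>0$ along a sequence $a\to\infty$. By \eqref{eq:bayes}, $b\alpha_j\leq bx_2/n_j\leq z_0k^2$ for some constant $z_0$. Every active low type at least breaks even, so the average cost of the fakes in market $j$ is at most $z_0k^2$. At least half of them cost at most $2z_0k^2$. Hence $kS_j(2z_0k^2)\geq\pi_j\varepsilon/2$, a contradiction. Thus $kn_j\to0$, and \eqref{eq:welfare} gives efficiency. Only Assumption~\ref{as:avail} was used.

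Conversely, suppose all markets are efficient. Then $kn_j\to0$ and $q_j\to1$ for all $j$, so \eqref{eq:pass} gives $\alpha_j/k^2\to\infty$. Fix $j$ and $z$. Some method passes in market $j$ with probability at least $\alpha_j$. By Assumption~\ref{as:comp}, every low type counted in $S_j(zk^2)$ can use it at a cost of at most $Rzk^2$, which is eventually below $b\alpha_j$. All these sellers must be active in some market. Therefore $kS_j(zk^2)\leq k\sum_i\pi_in_i\to0$.

For (b), the total mass of fakes is at most $x_4\sum_i\pi_i\lesssim1/k$. For each fixed $z$, some sellers counted in $S_j(zk^2)$ therefore stay out when $a$ is large. Assumption~\ref{as:comp} then gives $b\alpha_j\leq Rzk^2$. Hence $\alpha_j/k^2\to0$. In particular $\alpha_j<1$, so $x_1\leq n_j\leq x_4$. By \eqref{eq:visit} and \eqref{eq:over},
\[
 q_j\leq\sqrt2\sum_{i\geq r}\omega_i+2^r\,\frac{256ud\,\alpha_j}{k^2}.
\]
Let $a\to\infty$ and then $r\to\infty$. \hfill$\square$

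\paragraph{Proof of Corollary~\ref{cor:free}}
Since every $n_j\leq x_4$ and $kM\to\infty$, some mobile sellers stay out. Hence $b\alpha_{j\theta}\leq\varphi$ for all $j$ and $\theta$. Fix a market.

If no mobile sellers enter it, then $n\leq(1-\pi_j)/\pi_j$. By \eqref{eq:pass}, $q\asymp1$ and $k\lesssim\alpha\lesssim\varphi$, so \eqref{eq:trade} holds.

If some enter, the highest pass rate is $\varphi/b$. All active low types use methods that attain it, so $b\alpha=\varphi$. Incumbents strictly gain from fabricating, so $n\geq(1-\pi_j)/\pi_j$. Now \eqref{eq:pass} gives $\varphi\asymp qk/n\lesssim k$. If $n\leq x_3/2$, then $q\geq1/2$, so $n\asymp k/\varphi$ and $k^2\lesssim\varphi$. If $n>x_3/2$, then $n\asymp1/k$, so $q\asymp\varphi/k^2$ and $\varphi\lesssim k^2$. In both subcases, \eqref{eq:trade} holds and $n\asymp\min\{k/\varphi,1/k\}$.

Zero mobile entry thus requires $k\lesssim\varphi$, and positive mobile entry requires $\varphi\lesssim k$. This proves the statements on entry and credibility. The two cases also show that $kn\to0$ if and only if $k^2/\varphi\to0$, which gives the efficiency criterion by \eqref{eq:welfare}. The collapse criterion follows from \eqref{eq:trade}. Finally, \eqref{eq:bayes} bounds integrity below by $1/(1+x_2)$. \hfill$\square$

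\paragraph{Proof of Example~\ref{ex:refined}}
Assumptions~\ref{as:avail} and~\ref{as:tail} hold with $k\asymp\kappa$. With crude fakes alone, Proposition~\ref{prop:law}(b) gives collapse. With both kinds, suppose $\kappa n\geq\varepsilon>0$ in some market along a sequence. A claim is accepted only after $T$ passes and no failure, with $n16^{-T}\leq X_T\leq x_2$. Thus $16^{-T}=O(\kappa^2)$ and $8^{-T}=O(\kappa^{3/2})$. Each accepting history is $8^{-T}$ times as likely for a crude fake as for a refined one. Some low types stay out, so the refined pass rate is at most $\kappa^{7/4}/b$. The crude pass rate is then $O(\kappa^{13/4})$, too low to cover the cost $\kappa^3$. All fakes in the market are therefore refined, and $b\alpha\geq\kappa^{7/4}$. By \eqref{eq:bayes}, $\kappa n\leq\kappa x_2/\alpha=O(\kappa^{1/4})$, a contradiction. Efficiency follows from \eqref{eq:welfare}. \hfill$\square$

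\paragraph{Proof of Proposition~\ref{prop:exponent}}
Assumption~\ref{as:avail} holds by the law of large numbers, so Steps 1--3 apply. Draw the sequence of results in advance, and let $Y_t=\sum_{i\leq t}\log[P(y_i)/Q(y_i)]$. Then $X_t=n\exp(-Y_t)$.

If $\gamma=\infty$, the odds never fall when the claim is fake. A market with $n>x_2$ would accept no fakes and so attract none. Hence $n\leq x_2$, and the market is efficient. Mobile entry would imply that all incumbents fabricate, which contradicts $n\leq x_2$ for large $a$. This proves (b).

Let $\gamma<\infty$. Fatou's lemma gives $\Lambda(\gamma)\leq1$, so $\exp(\gamma Y_t)$ is a nonnegative supermartingale when the claim is fake. Acceptance requires $X_T\leq x_2$, so $\alpha\leq(x_2/n)^\gamma$. If $kn\geq\varepsilon>0$ along a sequence, then mobile sellers enter, and $\varphi\leq b\alpha=O(k^{2\gamma})$. Thus $\varphi/k^{2\gamma}\to\infty$ implies $kn\to0$ and efficiency.

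For collapse, free entry gives $b\alpha\leq\varphi<b$, so $x_1\leq n\leq x_4$. Let $v\geq q$ be the probability that the receiver does not reject at once. If $v=0$, there is nothing to prove. Otherwise, some procedure that does not reject at once has $\Delta\leq u$ at odds $n$. It has $d\alpha+V_L>0$, so it loses strictly less than $u$ at any lower odds. The receiver therefore never rejects at odds below $n$.

Let $\bar Y=\log(x_4/x_1)$, and let $E$ be the event that $Y_1,Y_2,\ldots$ remain strictly positive until, at some finite time, they exceed $\bar Y$. On $E$, a claim that is not rejected at once is accepted. Hence $\alpha\geq v\Pr(E\mid\text{fake})$.

Fix $\beta>\gamma$. Choose a finite set of results, each with $P(y)Q(y)>0$, whose partial sum $\Lambda_0$ in \eqref{eq:gamma} has $\Lambda_0(\beta)>1$. Since $\Lambda_0(1/2)<1$, there is $\beta_0\in(1/2,\beta)$ with $\Lambda_0(\beta_0)=1$, and convexity gives $\Lambda_0'(\beta_0)>0$. The weights $P^{\beta_0}Q^{1-\beta_0}$ define a law on this finite set. Under that law, $Y_t$ has positive drift and steps bounded by some $B$. It therefore stays positive forever and diverges with some probability $p>0$, which does not depend on $a$. Changing measure at the first passage above $\bar Y$ gives
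\[
 \Pr(E\mid\text{fake})\geq p\exp[-\beta_0(\bar Y+B)]\asymp k^{2\beta_0}\geq k^{2\beta}.
\]
Thus $q\leq v\lesssim\varphi/k^{2\beta}$. If the test has finitely many results, then $\Lambda(\gamma)=1$ by continuity, and the argument applies with $\Lambda_0=\Lambda$ and $\beta_0=\beta=\gamma$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:audit}}
Write $I_H=\KL(P\|Q)$, $I_L=\KL(Q\|P)$, and $B=\max_y|\log[P(y)/Q(y)]|$. The loss per claim at odds $X$ is $\Delta/(1+X)$. For an immediate audit it equals $K$.

(b) Consider running the detector until the odds leave $(\kappa,1/\kappa)$, accepting below this interval and rejecting above it. Wrong decisions cost $O(\kappa)$ per claim. Starting from $X$ inside the interval, Wald's identity bounds the expected number of tests per claim by
\[
 \frac1{1+X}\,\frac{\log(X/\kappa)+B}{I_H}+\frac X{1+X}\,\frac{\log(1/(\kappa X))+B}{I_L}
 \leq\frac{\log(1/\kappa)+B+1}{I}.
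\]
If $\lambda>1/I$, this procedure strictly beats the audit at all odds for large $a$. Every equilibrium is then an equilibrium of the economy with the detector alone, to which Corollary~\ref{cor:free} applies.

(a) Now $K=O(\kappa\log(1/\kappa))$. Since the audit is always available, an unaudited claim is accepted only at odds of at most $K/(d-K)$. Choose $\delta\in(0,1)$ and $\nu$ with $\lambda<\nu<(1-\delta)/I$. Let $N=\lceil\nu\log(1/\kappa)\rceil$, so that $\kappa N\geq K$ for large $a$.

Suppose first that $I=I_H$. We claim that the audit is the only optimal action at odds $X\in[\kappa^\delta,\exp(B)\kappa^\delta]$. Its loss is $\Delta=(1+X)K=K+o(\kappa)$, which is below both $dX$ and $u$. Consider instead running the detector once and continuing optimally. The realized loss on a genuine claim is at least $K+\kappa$ if the claim is audited, is rejected, or is tested more than $N$ times. The only other possibility is acceptance without an audit within $N$ tests. This requires the log-likelihood ratio accumulated from odds $X$ to satisfy
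\[
 \max_{t\leq N}Y_t\geq(1-\delta-o(1))\log(1/\kappa).
\]
The right side exceeds $IN$ by a positive multiple of $N$. Under $P$, the steps of $Y_t$ are bounded and have mean $I$. Hoeffding's inequality and a union bound show that this event has probability $O(\kappa^\eta)$ for some $\eta>0$. Hence
\[
 \Delta\geq(K+\kappa)(1-O(\kappa^\eta))=K+\kappa-o(\kappa),
\]
which proves the claim.

One detector result moves the log odds by at most $B$. A fake starting from $n\geq\kappa^\delta$ must therefore pass through this range before it can be accepted, and there it is audited. No fake would be accepted, so equilibrium requires $n<\kappa^\delta$.

If $I=I_L$, exchange genuine and fake claims, acceptance and rejection, $u$ and $d$, and $X$ and $1/X$. The same argument makes the audit uniquely optimal on $[\exp(-B)\kappa^{-\delta},\kappa^{-\delta}]$. A fake starting at or above $\kappa^{-\delta}$ is again never accepted, so $n<\kappa^{-\delta}$. In either case, $\Delta\leq(1+n)K=O(\kappa^{1-\delta}\log(1/\kappa))\to0$. \hfill$\square$

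\paragraph{Proof of Proposition~\ref{prop:commit}}
Suppose $k\log(1/\varphi)\to0$. Commit each market to $\Gamma(r,\ell)$ with $r=\lfloor\log_2(b/\varphi)\rfloor+1$. Every pass rate is at most $2^{-r}<\varphi/b$, so no mobile seller enters and $n$ is bounded. The bound \eqref{eq:upper} tends to zero.

Conversely, suppose all markets are efficient. Inequality~\eqref{eq:lower} holds for every procedure, so $q\to1$, $V_H\to0$, and $kn\to0$ in each market. Some mobile sellers therefore stay out, and every pass rate is at most $\varphi/b$.

For any test and method, write $\KL(P\|Q)=\sum_y[P\log(P/Q)-P+Q]$. Where $P\leq2Q$, the summand is at most $(P-Q)^2/Q\leq6(\sqrt P-\sqrt Q)^2$. Elsewhere, it is at most $2P\cdot\#\{i\geq1:P>2^iQ\}$. Assumption~\ref{as:tail} thus gives $\KL(P_e\|Q_{e\theta})\leq Ck_e/k$, with $C=12+2\sum_i\omega_i$. Fix a method, apply the chain rule and the data-processing inequality to the event of acceptance within $N$ tests, and let $N\to\infty$. This yields
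\[
 q\log(b/\varphi)-\log2\leq CV_H/k.
\]
Multiplying by $k$ shows that $k\log(1/\varphi)\to0$. \hfill$\square$

\paragraph{Technologies satisfying the assumptions}
Where $P>2Q$, we have $(\sqrt P-\sqrt Q)^2\geq P/12$. Hence $P\{P>2Q\}\leq24\,h(P,Q)$ for any two laws. If $P_e\leq2^mQ_{e\theta}$ for all $e$ and $\theta$, Assumption~\ref{as:tail} holds with $\omega_i=24$ for $i<m$ and $\omega_i=0$ otherwise.

Now take the fixed menu described after Assumption~\ref{as:comp}. All its costs are of order $k$, so the law of large numbers gives Assumption~\ref{as:avail}. Fix $e$. The mixture weights for which $Q=P_e$, if any, have an open neighborhood on which $Q\geq P_e/2$. There the probabilities in Assumption~\ref{as:tail} are zero. Outside that neighborhood, compactness gives $h(P_e,Q)\geq h_0$, with $h_0>0$ common to the finitely many tests. Since $Q\geq\min_\theta Q_{e\theta}$, we may take
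\[
 \omega_i=h_0^{-1}\sum_{e,\theta}P_e\{P_e>2^iQ_{e\theta}\}.
\]
This sequence is summable when the divergences are finite. \hfill$\square$

\paragraph{Existence of equilibrium}
Fix $a$, and first allow at most $N$ tests. Procedures form a countable product of simplices, on which acceptance probabilities and expected costs are continuous. The attainable vectors of these quantities form a compact set, which is convex because receivers can randomize. The low types' aggregate best response is nonempty and convex valued, with a closed graph in the pass rates. Kakutani's theorem gives an equilibrium.

Let $N\to\infty$ along a subsequence on which the masses of fakes, the pass rates, and behavior at every history converge. Since $\Delta\leq u$, the expected number of tests stays bounded for genuine claims and for each method with positive limiting mass. Their acceptance probabilities therefore converge to those of the limiting procedure. By Fatou's lemma, expected costs and the pass rates of unused methods can only drop in the limit. The limiting procedure is thus no worse than any procedure of bounded length, and by truncation it is optimal. The low types' choices remain optimal, because only unused options can have become less attractive. \hfill$\square$

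\end{document}
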